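# Limits of causally interpretable meta-analysis: transporting inferences from many studies with unknown treatment mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

If the conditional average treatment effect is the same in several studies and a target population, the target average effect is identified from randomized and unconfounded observational studies alike. We determine how accurately it can be estimated. We allow any number of studies of any sizes, each with its own covariate density, propensity score and control outcome mean. We assume bounded outcomes, uniform overlap, Hölder propensity scores and control means, and a sufficiently smooth common effect. Each study then has an explicit effective sample size, and one equation in these sizes gives an attainable error rate. When the covariate densities are only assumed to be bounded above and below, this rate is minimax up to an arbitrarily small power of the total sample size $N$. When the observational studies have bounded size, it is minimax up to logarithmic factors, also under smoothness assumptions on the densities. Randomized trials always count in full. Observational studies of equal size support the rate $N^{-1/2}$ if each has at least $N^{d/\{2(\alpha+\beta)\}}$ patients, where $d$ is the number of covariates and $\alpha,\beta$ are the two Hölder orders. No smaller power suffices. The same bounds hold for per-protocol effects when adherence is confounded only by baseline covariates.

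## Introduction

A causally interpretable meta-analysis combines several studies to estimate a treatment effect in a specified target population. Dahabreh, Petito, Robertson, Hernán and Steingrimsson [1] showed that this requires only *exchangeability in measure*. The studies and the target must share a conditional treatment effect, but may differ in case mix, treatment assignment and prognosis. They noted that their identification results extend to observational studies and to trials with non-adherence, although the treatment mechanism may then be harder to model.

As an example, consider a comparison of two anticoagulants using records from several hundred hospitals. Suppose that all confounders are measured and that the conditional effect is the same everywhere. Each hospital has its own referral pattern, prescribing habits and quality of care, so confounding must be removed within hospitals. Every added hospital brings more patients, and also three more unknown functions. Identification does not tell us whether such a collection is worth as much as one large study, or how much weight a small hospital deserves.

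In this paper, we answer these questions in a nonparametric model with a smooth common effect. Observational studies above a critical size count in full, and smaller ones are discounted by a power of their size. The critical size grows as evidence accumulates. We construct an estimator that attains the resulting error rate. We then prove that no estimator improves on it by a power of the total sample size, provided that no smoothness is assumed for the covariate densities or that the observational studies have bounded size. Last, we give consequences for confidence intervals, assessments of homogeneity and per-protocol analyses.

## Causal quantities of interest

We observe independent studies $s=1,\ldots,m$. Study $s$ contains $n_s\ge2$ independent and identically distributed observations of covariates $X\in[0,1]^d$, treatment $Z\in\{0,1\}$ and outcome $Y\in[0,1]$. Let $N=\sum_s n_s$. We write $S$ for the population, with $S=0$ for the target, and $Y^z$ for the potential outcome under treatment $z$. The quantity of interest is
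$$\phi=\mathrm E[Y^1-Y^0\mid S=0].$$

Let $f_s(x,z)$ be the joint density of $(X,Z)$ in study $s$, and define
$$p_s(x)=f_s(x,0)+f_s(x,1),\qquad e_s(x)=\frac{f_s(x,1)}{p_s(x)},\qquad b_s(x)=\mathrm E[Y\mid X=x,S=s,Z=0].$$
We call a study *randomized* if the analyst knows $e_s$, and *observational* otherwise. We treat the target covariate density $q$ as known and consider a sample from it later.

## Identification when pooling the studies

### Identifiability conditions

We use the conditions of [1], with positivity made quantitative. Fix $L\ge8$.

*A1. Consistency:* $Y=Y^z$ whenever $Z=z$.

*A2. Exchangeability over treatment:* $\mathrm E[Y^z\mid X,S=s,Z=z]=\mathrm E[Y^z\mid X,S=s]$ in every study.

*A3. Positivity:* $1/L\le f_s(x,z)\le L$ in every study, and $q\le L$.

*A4. Exchangeability in measure:* $\mathrm E[Y^1-Y^0\mid X=x,S=s]=\tau(x)$ for $s=0,\ldots,m$.

### Identification

Under these conditions,
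$$\mathrm E[Y\mid X,S=s,Z]=b_s(X)+Z\tau(X),\qquad \phi=\int\tau(x)q(x)\,dx. \tag{1}$$
Only $\tau$ is shared across studies.

## Attainable accuracy when pooling the studies

### Smoothness conditions

For $a>0$, the Hölder norm $\|\cdot\|_a$ bounds the derivatives of order at most $\lceil a\rceil-1$ and the Hölder constants, with exponent $a-\lceil a\rceil+1$, of the highest of these. We write $\|\cdot\|_0$ for the supremum norm. Fix $\alpha,\beta>0$ and $0\le g\le\alpha$.

*M1. Study-specific functions:* $\|e_s\|_\alpha\le L$, $\|b_s\|_\beta\le L$ and $\|f_s(\cdot,z)\|_g\le L$.

*M2. Common effect:* $\|\tau\|_\gamma\le L$ for some fixed $\gamma\ge\max(\alpha+\beta,d)$.

Our main case is $g=0$, which restricts the case mix only through *A3*. The requirement $g\le\alpha$ loses nothing, because $e_s$ inherits the smoothness of $f_s$. Condition *M2* covers constant effects and smooth parametric effect models, and is needed only for the upper bound.

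The minimax error is
$$\mathcal R=\inf_{\widehat\phi}\ \sup\ \mathrm E|\widehat\phi-\phi|,$$
where the supremum is over all laws satisfying *A1*–*A4*, *M1* and *M2*. Unless stated otherwise, constants depend only on $(d,\alpha,\beta,\gamma,g,L)$, and not on the number or sizes of the studies.

### Effective sample size

Put
$$\sigma=\alpha+\beta,\qquad \kappa=\min(\alpha,1+g)+\min(\beta,1+g).$$
The *effective sample size* of study $s$ at accuracy $r$ is
$$\nu_s(r)=\begin{cases}n_s&\text{if the study is randomized,}\\ n_s\min\{1,(r\,n_s^{\sigma/d})^{d/\kappa}\}&\text{if it is observational.}\end{cases} \tag{2}$$
Let $r_*\in[N^{-1/2},1]$ be the unique solution of
$$r_*^2\sum_{s=1}^m\nu_s(r_*)=1. \tag{3}$$

**Theorem 1.** *Under A1–A4, M1 and M2, the estimator (7) below satisfies $\mathrm E|\widehat\phi-\phi|\le Cr_*$.*

**Theorem 2.** *There are two priors on the laws satisfying these conditions, one with $\tau\equiv0$ and one with $\tau\equiv\theta$, under which the distributions of the complete data are within total variation distance $1/2$. Hence $\mathcal R\ge\theta/4$. The value of $\theta$ can be chosen as follows.*

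*(a) If $g=0$, then $\theta\ge c_\eta N^{-\eta}r_*$ for any fixed $\eta>0$.*

*(b) If every observational study has at most $K$ patients, then $\theta\ge c_K\,r_*/\{\log(eN)\}^K$, for any $0\le g\le\alpha$.*

*(c) For any $0\le g\le\alpha$ and any study sizes, the bound in (a) holds when $r_*$ is computed with $\sigma$ in place of $\kappa$.*

The proofs are in eAppendices A and B. Part (c) also matches Theorem 1 when $\max(\alpha,\beta)\le1+g$.

### Implications for evidence synthesis

*The size that studies need.* For $m$ observational studies of equal size $n$, equation (3) gives
$$r_*=\max\left\{N^{-1/2},\ \left(N^{\kappa}n^{\alpha+\beta}\right)^{-1/(d+2\kappa)}\right\}. \tag{4}$$
The rate $N^{-1/2}$ is therefore attained if $n\ge N^{d/(2\sigma)}$. By part (c), it is missed by a power of $N$ if $n\le N^{d/(2\sigma)-\eta}$ for a fixed $\eta>0$. For example, take $d=4$, $\alpha=\beta=2$ and $g=0$. Pooling has the usual rate while $m\le n$. After that, $r_*=(mn^3)^{-1/4}$, and halving it takes sixteen times as many studies.

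*The value of smoothness.* For observational studies of bounded size, the minimax rate is $m^{-\kappa/(d+2\kappa)}$ up to logarithmic factors. Consistent estimation is possible with two patients per study. However, the propensity score and control mean can each contribute at most one more derivative than the covariate density. With $g=0$, the rate is $m^{-2/(d+4)}$ for all $\alpha,\beta\ge1$, however large.

*The weight of a study.* Let $n_\dagger=r_*^{-d/\sigma}$. An observational study with $n_s<n_\dagger$ counts as $n_s(n_s/n_\dagger)^{\sigma/\kappa}$ patients. Since $\sigma\ge\kappa$, its weight grows at least quadratically with its size until it reaches $n_\dagger$.

*The cost of assuming exchangeability only in measure.* If the control means were also shared, pooled regression would attain $N^{-1/2}$ at all study sizes whenever $\beta\ge d$ (eAppendix A). Weakening that assumption to *A4* costs nothing in rate for randomized trials, but costs a power of $N$ for small observational studies.

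## Estimation & Inference

### Estimation for pooling the studies

The estimator compares nearby patients within each study, using a radius small enough to keep residual confounding of order at most $r=r_*$. For an observational study, put
$$u_s=\min\{1,(r\,n_s^{\sigma/d})^{1/\kappa}\}.$$
We use three partitions of $[0,1]^d$ into cubes, rounding each side length down to a power of two:

- *regions* have side $H\approx r^{1/\gamma}$ and are common to all studies;
- *blocks* of study $s$ have side $h_s\approx n_s^{-1/d}$;
- *cells* of study $s$ have side $\varepsilon_s\approx c_1u_sh_s$, for a small constant $c_1$.

*Preliminary fits.* Fix a set of interpolation nodes in the open unit cube for polynomials of degree at most $\lceil\max(\alpha,\beta)\rceil$. Surround the nodes by disjoint boxes so small that any choice of one point per box has uniformly bounded Lagrange polynomials. Place a scaled copy of these boxes in each block.

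Split each observational study into three nearly equal groups. Call a block *usable* if each of its boxes contains a patient from group 1 and an untreated patient from group 2. On such a block, let $\widehat e_s$ interpolate the treatments of the first group 1 patient in each box. Let $\widehat b_s$ interpolate the outcomes of the first untreated group 2 patient in each box. If $n_s$ is below a sufficiently large constant, we instead put all patients in group 3, call every block usable, and set $\widehat e_s=\widehat b_s=0$.

*Study summaries.* On each cell, let $k(x,x')=\sum_jP_j(x)P_j(x')$, where the $P_j$ are an orthonormal basis, under the uniform probability distribution, of the polynomials up to a fixed degree. That degree is $0$ if $g=0$, and $\lceil\alpha\rceil+\lceil\beta\rceil+\lceil g\rceil$ otherwise. Write $\widetilde Z_i=Z_i-\widehat e_s(X_i)$. For a function $\psi$ and a patient-level variable $V$, define
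$$U_s(\psi,V)=\sum_{i<j}\psi(x_{ij})\,k(X_i,X_j)\,(\widetilde Z_i-\widetilde Z_j)(V_i-V_j). \tag{5}$$
The sum is over group 3 pairs that share a cell in a usable block, and $x_{ij}$ is the center of that cell. For a randomized study, set $\widehat b_s=0$ and
$$U_s(\psi,V)=\sum_i\psi(X_i)\{Z_i-e_s(X_i)\}V_i. \tag{6}$$

*Pooling.* For a region $J$, let $\rho_J$ be the vector of monomials of degree less than $\gamma$ in coordinates that map $J$ to the unit cube, with $\rho_J=0$ outside $J$. Form
$$Q_J=\sum_sU_s\big(\rho_J,Z\rho_J(X)^\top\big),\qquad R_J=\sum_sU_s\big(\rho_J,Y-\widehat b_s(X)\big).$$
Let $\widehat\vartheta_J=Q_J^{-1}R_J$ if the smallest singular value of $Q_J$ is at least $c_2r^{-2}H^d$, for a small constant $c_2$. Otherwise let $\widehat\vartheta_J=0$. The estimator is
$$\widehat\phi=\int\widehat\tau(x)q(x)\,dx,\qquad \widehat\tau=\sum_J\rho_J^\top\widehat\vartheta_J. \tag{7}$$
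Each study needs to share only its contributions to $Q_J$ and $R_J$. Averaging $\widehat\tau$ over an independent target sample of size $n_0$ adds at most $Cn_0^{-1/2}$ to the error.

### Inference

By Theorem 1 and Markov's inequality, an interval of length proportional to $r_*$ has 95% coverage throughout the model. Conversely, any interval with that coverage contains both $0$ and $\theta$ with probability at least $0.4$ under either prior of Theorem 2. Its worst-case expected length is thus at least $0.4\,\theta$.

## Homogeneity of transported effects

Reference [1] proposes examining whether conditional effects agree across studies. Such checks cannot reveal the difficulty in Theorem 2, because the effects agree exactly under both priors.

The theorem also limits the power of these checks. Divide the studies into two groups, each with its own constant effect, and apply Theorem 2 to one group while holding the other fixed. No test of equal effects can have worst-case power exceeding its size by more than $1/2$ against the resulting difference $\theta$. This applies, for instance, when small observational studies are compared with an arbitrarily large trial.

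## Discussion

Causally interpretable meta-analysis has been developed to include efficient estimation [2] and aggregate data [3]. Our concern is the growth of the nuisance model with the number of studies, a nonparametric form of the Neyman–Scott problem [4]. Work on that problem usually attaches a finite-dimensional nuisance parameter to each stratum [5]. To our knowledge, the rate defined by (2) and (3) has not been obtained before.

The closest results concern a single sample. Robins and colleagues [6] developed higher-order estimators and showed that close pairs can remove the need for a smooth covariate density when the regression functions have at most one derivative. Related minimax results cover semiparametric functionals [7], residual variances [8] and heterogeneous effects [9–11].

For a constant residual variance, regression smoothness $\beta>1$, $d>4\beta$ and a density that is only bounded above and below, recent work gives the exponent $2(\beta+1)/(d+4)$. Dobriban and colleagues [12] obtained the upper bound, and Aronow and Lopatto [13] the lower bound. Formula (4) has this exponent when $m=1$, $\alpha=\beta$ and $g=0$, and we do not claim it as new. Those papers are also our source for two ideas: correcting close pairs by polynomial fits at a coarser scale, and using a prior that links the covariate density to the regression function. Our estimator further draws on g-estimation [14], projection kernels [6] and separate samples for separate nuisance functions [15]. The comparison of two mixtures is standard [16].

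Single-sample results do not say what a study contributes to an accuracy far beyond its own reach, which is the question posed by evidence synthesis. Theorems 1 and 2 answer it uniformly over study sizes. They include settings in which each study on its own admits a root-$n_s$ estimator, yet the collection admits no root-$N$ estimator.

Our results have limitations. The bounds differ by subpolynomial factors even in the cases we resolve. They need not match when $g>0$, $\max(\alpha,\beta)>1+g$ and the study sizes grow. The upper bound requires *M2* and known smoothness orders. The results are worst-case rates, and we have not evaluated the estimator empirically.

In summary, randomized trials and unconfounded observational studies identify the same target effect, but their information accumulates differently. For trials, the total number of patients determines the rate. For observational studies, the division of those patients among studies matters as well.

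## References

1. Dahabreh IJ, Petito LC, Robertson SE, Hernán MA, Steingrimsson JA. Towards causally interpretable meta-analysis: transporting inferences from multiple randomized trials to a new target population. arXiv:1903.11455; *Epidemiology*, 2020.
2. Dahabreh IJ, Robertson SE, Petito LC, Hernán MA, Steingrimsson JA. Efficient and robust methods for causally interpretable meta-analysis. *Biometrics*, 2023.
3. Shi Q, van Amsterdam W, la Bastide-van Gemert S, Feenstra T, Dahabreh IJ. Causally-interpretable meta-analysis using aggregate data. arXiv:2605.27272.
4. Neyman J, Scott EL. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.
5. Dhaene G, Weidner M. Approximate functional differencing. arXiv:2301.13736.
6. Robins JM, Li L, Tchetgen Tchetgen E, van der Vaart A. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.
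7. Robins JM, Tchetgen Tchetgen E, Li L, van der Vaart A. Semiparametric minimax rates. *Electronic Journal of Statistics*, 2009.
8. Shen Y, Gao C, Witten D, Han F. Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, 2020.
9. Kennedy EH, Balakrishnan S, Robins JM, Wasserman L. Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*, 2024.
10. Hou Y, Li Z. Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.
11. Liu S, Neykov M. Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.
12. Dobriban E, Mukherjee R, Robins JM, Wang Z. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. Preprint, 2026.
13. Aronow PM, Lopatto P. Nearly minimax variance estimation under rough random design. Preprint, 2026.
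14. Robins JM, Mark SD, Newey WK. Estimating exposure effects by modelling the expectation of exposure conditional on confounders. *Biometrics*, 1992.
15. Newey WK, Robins JM. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
16. Tsybakov AB. *Introduction to Nonparametric Estimation*. Springer, 2009.

References 12 and 13 are cited from memory. No proof below depends on them.

## eAppendix A: Error of the pooled estimator

Write $r=r_*$ and $\nu_s=\nu_s(r)$. We drop the index $s$ when considering one observational study. Since $\kappa\le\sigma\le\gamma$,
$$(uh)^\gamma\le h^\sigma u^\kappa\le r,\qquad \varepsilon\le2c_1H,\qquad nh^d\asymp1,\qquad n^2\varepsilon^d\asymp c_1^d\nu_s. \tag{A.1}$$
For $c_1\le1/2$, each cell therefore lies in one block and one region.

Each block is usable with probability at least a constant $c>0$. To see this, divide groups 1 and 2 into one subgroup per box. Each subgroup has size of order $n$, and each member qualifies for the corresponding box with probability of order $1/n$. The subgroups succeed independently.

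Let $\mathcal H$ record the covariates of group 1 and the covariates and treatments of group 2. Usability is determined by $\mathcal H$. On a usable block, put
$$\widetilde e=e-\mathrm E[\widehat e\mid\mathcal H],\qquad \widetilde b=b-\mathrm E[\widehat b\mid\mathcal H].$$
These conditional expectations interpolate $e$ and $b$, and interpolation reproduces their Taylor polynomials. After rescaling the block to the unit cube, we therefore have
$$\|\widetilde e\|_\alpha\le Ch^\alpha,\qquad\|\widetilde b\|_\beta\le Ch^\beta. \tag{A.2}$$
For small studies, (A.2) holds because $h$ is bounded below.

**Proposition A1.** *For each cell $I$ in a usable block,*
$$\left|\iint_{I^2}k(x,x')\{\widetilde e(x)-\widetilde e(x')\}\{\widetilde b(x)-\widetilde b(x')\}p(x)p(x')\,dx\,dx'\right|\le C\varepsilon^{2d}h^\sigma u^\kappa.$$

*Proof:* If $g=0$, bound the two differences using (A.2).

Suppose $g>0$. Let $F$ and $G$ be $h^{-\alpha}\widetilde e$ and $h^{-\beta}\widetilde b$ minus their values at the center of $I$. Use the inner product of the uniform probability distribution on $I$. Let $\Pi$ be the projection with kernel $k$, and let $\Pi^\perp$ be its complement. The integral equals $2\varepsilon^{2d}h^\sigma$ times
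$$\langle FGp,\Pi p\rangle-\langle Fp,\Pi(Gp)\rangle
=\langle\Pi^\perp(Fp),\Pi^\perp(Gp)\rangle-\langle\Pi^\perp(FGp),\Pi^\perp p\rangle.$$

By Taylor's theorem, $F$ is a polynomial of size $O(u)$ plus a remainder $O(u^\alpha)$. The same holds for $G$ with $\beta$ in place of $\alpha$, and $p$ is a bounded polynomial plus $O(u^g)$. The projection preserves products of these three polynomials. In $L^2$ norm,
$$\|\Pi^\perp(Fp)\|\le C(u^\alpha+u^{1+g}),\qquad \|\Pi^\perp(Gp)\|\le C(u^\beta+u^{1+g}),$$
$$\|\Pi^\perp p\|\le Cu^g,\qquad \|\Pi^\perp(FGp)\|\le C(u^{2+g}+u^{1+\alpha}+u^{1+\beta}+u^{\alpha+\beta}).$$
The Cauchy–Schwarz inequality bounds both inner products by $Cu^\kappa$. ∎

Let $\tau_H=\sum_J\rho_J^\top\vartheta_J$ be the piecewise Taylor approximation of $\tau$. Then $|\vartheta_J|\le C$ and $|\tau-\tau_H|\le CH^\gamma\le Cr$. Put
$$V^*=Y-\widehat b_s(X)-Z\tau_H(X),\qquad W_J=R_J-Q_J\vartheta_J=\sum_sU_s(\rho_J,V^*).$$

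**Proposition A2.** *For a sufficiently small fixed $c_1$:*

*(i) The symmetric part of $\mathrm EQ_J$ has all eigenvalues at least $cr^{-2}H^d$.*

*(ii) $|\mathrm EW_J|\le Cr^{-1}H^d$.*

*(iii) Let $\psi$ be a nonrandom function bounded by one and supported in a union $A$ of regions. If $V$ is $V^*$ or a coordinate of $Z\rho_J(X)$, then $\operatorname{Var}U_s(\psi,V)\le C\nu_s|A|$, where $|A|$ is the volume of $A$.*

*Proof:* Since $\sum_s\nu_s=r^{-2}$, it suffices to consider one study at a time. For a randomized study, all three bounds follow from (6), independence, and $\mathrm E[Z-e_s(X)\mid X]=0$. Consider an observational study.

(i) Put $v=e(1-e)$. Given $\mathcal H$, $X_i=x$ and $X_j=x'$,
$$\mathrm E[(\widetilde Z_i-\widetilde Z_j)Z_i]=v(x)+e(x)\{\widetilde e(x)-\widetilde e(x')\}.$$
By (A.1) and (A.2), a pair in a cell $I\subset J$ with center $x_I$ has conditional expected contribution
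$$k(x,x')\left[\{v(x)+v(x')\}\rho_J(x_I)\rho_J(x_I)^\top+O\big(c_1^{\min(\alpha,1)}\big)\right].$$
Moreover,
$$\iint_{I^2}k(x,x')v(x)p(x)p(x')\,dx\,dx'=\varepsilon^d\int_Ivp\,\Pi p\ge c\varepsilon^{2d},$$
because $\Pi p$ is the cell average if $g=0$, and equals $p+O(c_1^g)$ otherwise. For small $c_1$, the average of $\rho_J(x_I)\rho_J(x_I)^\top$ over the cells of $J$ is close to a fixed positive definite Gram matrix. Summing over pairs and cells, and using the lower bound on usability, gives eigenvalues at least $cn^2\varepsilon^dH^d$. We now fix $c_1$.

(ii) Average first over the outcomes in groups 2 and 3, and then over the treatments in groups 1 and 3. By (1),
$$\mathrm E[(\widetilde Z_i-\widetilde Z_j)(V_i^*-V_j^*)\mid\mathcal H,X_i,X_j]
=\{\widetilde e(X_i)-\widetilde e(X_j)\}\{\widetilde b(X_i)-\widetilde b(X_j)\}+O(r).$$
Proposition A1 and (A.1) bound the study's contribution by $C\nu_sH^dr$.

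(iii) The Efron–Stein inequality bounds the variance by half the sum of the expected squared changes caused by resampling one patient. All summands of (5) are bounded.

Resampling a group 3 patient affects only that patient's old and new pairs in $A$. Their number has second moment at most $Cn\varepsilon^d|A|$.

Resampling a patient in group 1 or 2 affects at most two blocks. The number of group 3 pairs sharing a cell within $A$ and a given block $B$ has second moment at most
$$Cn^2\varepsilon^d|A\cap B|\,(1+n\varepsilon^d+n^2\varepsilon^dh^d)\le Cn^2\varepsilon^d|A\cap B|.$$
That block is affected with probability at most $Ch^d$, independently of group 3. Summing over blocks and patients gives $Cn^2\varepsilon^d|A|$. ∎

*Proof of Theorem 1:* Normalize by setting $\bar Q_J=r^2H^{-d}Q_J$ and $\bar W_J=r^2H^{-d}W_J$, and let $\Delta_J=\bar Q_J-\mathrm E\bar Q_J$. Choose $c_2$ so that the singular values of $\mathrm E\bar Q_J$ are at least $2c_2$. Since $\gamma\ge d$, we have $H^d\ge cr$. Proposition A2 then gives
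$$\mathrm E\|\Delta_J\|^2+\mathrm E|\bar W_J|^2\le C(r^2H^{-d}+r^2)\le Cr.$$

We also have
$$\left|\widehat\vartheta_J-\vartheta_J-(\mathrm E\bar Q_J)^{-1}\bar W_J\right|\le C\left(\|\Delta_J\|^2+|\bar W_J|^2\right).$$
When $Q_J$ is inverted, this follows from the identity for a difference of inverses. Otherwise it holds because $\|\Delta_J\|\ge c_2$.

Let $q_J=\int\rho_Jq$, so that $|q_J|\le CH^d$. Up to a term with expected absolute value $O(r)$, the error $\widehat\phi-\phi$ equals
$$\sum_Jq_J^\top(\mathrm E\bar Q_J)^{-1}\bar W_J=r^2\sum_sU_s(\psi,V^*),\qquad \psi=H^{-d}\sum_Jq_J^\top(\mathrm E\bar Q_J)^{-1}\rho_J.$$
The function $\psi$ is nonrandom and bounded. The displayed sum has mean $O(r)$ by (ii), and variance at most $Cr^4\sum_s\nu_s=Cr^2$ by (iii). ∎

**Remark.** The proof gives $\mathrm E|\widehat\vartheta_J|^2\le C$, which yields the stated cost of a target sample. If all $b_s$ coincide and $\beta\ge d$, the same final argument estimates each arm's target mean with $r=N^{-1/2}$. Use $\sum_i\psi(X_i)I(Z_i=z)V_i$ in place of $U_s$, regress $Y$ on $\rho_J(X)$, and take $H^d\asymp r$.

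## eAppendix B: Lower bound for all estimators

We construct studies with no treatment effect that imitate a constant effect. The imitation is exact except for patients with unusually close neighbors in their own study. We first build it on a small patch of the covariate space and then combine patches. Constants may now also depend on an integer $K\ge2$.

### Priors on one patch

Fix $0<\ell\le1$. For $j\in\mathbb Z^d$, use coordinates $y=x/\ell-j$ and call the set $y\in(-4,4)^d$ a *patch*. A *configuration* consists of at most $K$ patients in the patch, with locations $y_i$ and treatment signs $D_i=2Z_i-1$.

Attach to patient $i$ a formal variable $t_i$, with $t_i^2=0$. Multiplication then adds outcome means, because $(1+t_ia)(1+t_ia')=1+t_i(a+a')$. An *expression* assigns a polynomial in these variables to each configuration.

A triple $a=(P,E,B)$ of smooth real functions supported in the patch is *admissible* if $\|P\|_g$, $\|E\|_\alpha$ and $\|B\|_\beta$ are at most a small constant $c_0$. These norms are taken in the original coordinates. Define
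$$M_a=\prod_i\{1+P(x_i)\}\{1+D_iE(x_i)\}\{1+t_iB(x_i)\}.$$
For a countably supported complex measure $\pi$ on admissible triples, put $M(\pi)=\int M_a\,d\pi(a)$. Let $\|F\|_*$ be the infimum of the total variation norms of measures with $M(\pi)=F$. One measure must work for all configurations, including the empty one. This quantity is countably subadditive. Taking real parts shows that real measures suffice for real expressions.

**Proposition B1.**

*(i) $\|FG\|_*\le C\|F\|_*\|G\|_*$.*

*(ii) For smooth $\psi$ supported in the patch, the expressions $\sum_i\psi(x_i)$, $\sum_iD_i\psi(x_i)$ and $\sum_it_i\psi(x_i)$ have norms at most $C\|\psi\|_g$, $C\|\psi\|_\alpha$ and $C\|\psi\|_\beta$, respectively.*

*(iii) Let $T=\sum_it_ic_i$, where the real coefficients $c_i$ may depend on the configuration. If $\theta>0$ and $\theta\|T\|_*$ is below a sufficiently small constant, there are probability measures $\pi_0,\pi_1$ on admissible triples with*
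$$M(\pi_0)=M(\pi_1)\prod_i(1+\theta t_ic_i). \tag{B.1}$$

*Proof:* (i) We have $M_aM_{a'}=M_{a''}$, where
$$1+P''=(1+P)(1+P')(1+EE'),\qquad E''=\frac{E+E'}{1+EE'},\qquad B''=B+B'.$$
Since $g\le\alpha$, the three relevant Hölder norms are bounded. Thus $za''$ is admissible for $z$ in a fixed interval $[0,c]$. The expression $M_{za''}$ is a polynomial in $z$ of degree at most $3K$. Lagrange interpolation writes its value at $z=1$ as a fixed linear combination of its values at $3K+1$ points of that interval. Integrating over $a$ and $a'$ proves (i).

(ii) Treat real and imaginary parts separately, and rescale $\psi$ to have norm $c_0$. Each sum is the derivative at $z=0$ of $M_{za}$, for a triple $a$ with one nonzero entry. That derivative is a fixed linear combination of $K+1$ values with $z\in[0,1]$.

(iii) Put
$$F=\prod_i(1+\theta t_ic_i)-1=\sum_{j=1}^K(\theta T)^j/j!.$$
By (i), for every admissible $a$ we can represent $M_aF$ by a real measure $\mathcal K(a)$ of total variation at most $1/2$. Split it into positive and negative parts, $\mathcal K=\mathcal K_+-\mathcal K_-$, and let these act linearly on measures. With $\delta_0$ the point mass at the zero triple, set
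$$\pi_1=\sum_{j\ge0}\mathcal K_-^j\delta_0,\qquad \pi_0=\pi_1+\mathcal K\pi_1=\delta_0+\mathcal K_+\pi_1.$$
Both measures are finite and positive, and $M(\pi_0)=M(\pi_1)(1+F)$. Their masses are equal because $F=0$ on the empty configuration. Divide by the common mass. ∎

### Imitating a treatment effect

Fix a smooth $\chi\ge0$ supported in $[-1,1]^d$ whose integer translates sum to one. Let $0<u\le1$ and $\Lambda=\log(e/u)$. Call patient $l$ *crowded* if there is a nonempty set $A$ of at most $K-1$ other patients such that
$$|y_j-y_l|\le1\ \text{ for all }j\in A,\qquad\prod_{j\in A}|y_j-y_l|\le2^Ku.$$

**Proposition B2.** *For each $\kappa'\in\{\alpha+\beta,\ \alpha+1+g,\ \beta+1+g,\ 2+2g\}$ there is a real expression $T=\sum_it_ic_i$ such that $|c_i|\le K$, $c_i=\chi(y_i)D_i$ unless patient $i$ is crowded, and*
$$\|T\|_*\le C\Lambda^K\ell^{-\sigma-gK}u^{-\kappa'}. \tag{B.2}$$
*For $\kappa'=\alpha+\beta$, the factor $\ell^{-gK}$ can be omitted.*

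*Proof:* Choose smooth cutoffs $\chi_1$ and $\chi_2$. The first equals one on $[-2,2]^d$ and is supported in $(-3,3)^d$. The second equals one on $[-3,3]^d$ and is supported in $(-4,4)^d$. Let $\zeta$ be a smooth, radially nonincreasing function equal to one for $|z|\le1/2$ and zero for $|z|\ge1$.

We use two scaling facts. First, a fixed smooth compactly supported function of $y$, multiplied by $e^{\mathrm i\xi\cdot y}$, has Hölder norm of order $w$ at most $C\ell^{-w}(1+|\xi|)^w$ in the original coordinates. Second, let $G$ be a fixed smooth function supported in $(-6,6)^d$, and let $v\ge1$. The Fourier coefficients $G_{v,\xi}$ of $G(vz)$ on $[-2\pi,2\pi]^d$ satisfy
$$\sum_\xi|G_{v,\xi}|(1+|\xi|)^w\le C_wv^w, \tag{B.3}$$
because $|G_{v,\xi}|\le C_jv^{-d}(1+|\xi|/v)^{-j}$ for every $j$.

*The exponent $\alpha+\beta$.* Take
$$T=\sum_{l,i}\chi(y_l)D_l\,\chi_1(y_i)t_i\,\zeta\{(y_i-y_l)/u\}.$$
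Its coefficients have the required properties. Expanding $\zeta$ in a Fourier series writes $T$ as a sum of products of two expressions from Proposition B1(ii). Proposition B1(i) and (B.3) give $\|T\|_*\le C\ell^{-\sigma}u^{-\sigma}$.

*The other exponents.* Put $\zeta_0=1-\zeta$ and $\zeta_a(z)=\zeta(2^{a-1}z)-\zeta(2^az)$ for integers $a\ge1$. These functions are nonnegative, each vanishes near zero, and they sum to one away from zero. Define
$$\omega_l=\sum_{(a_j):\ \sum_ja_j\le\log_2(1/u)}\ \prod_{j\ne l}\zeta_{a_j}(y_j-y_l),\qquad T=\sum_l\chi(y_l)\omega_lD_lt_l.$$
Then $0\le\omega_l\le1$. For $a\ge1$, the function $\zeta_a$ is supported in $|z|\le2^{1-a}$, so $\omega_l=1$ unless $l$ is crowded. It remains to bound $\|T\|_*$.

Whenever $\chi(y_l)\omega_l\ne0$, the function
$$L_l(y)=\chi_1(y)\prod_{j\ne l}\left\{1-\chi_2(y_j)\frac{(y-y_l)\cdot(y_j-y_l)}{|y_j-y_l|^2}\right\}$$
equals one at $y_l$ and zero at every other patient. Hence
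$$D_l=\sum_iD_iL_l(y_i),\qquad t_l=\sum_it_iL_l(y_i).$$
Substitute one or both identities into $T$. Let $k$ be the number of substitutions. Let $\mu_l$ be the factor left over from $D_lt_l$, and $w$ its Hölder order in Proposition B1(ii).

| Substituted | $k$ | $\mu_l$ | $w$ | $k+w+g$ |
|---|---|---|---|---|
| $t_l$ | 1 | $D_l$ | $\alpha$ | $\alpha+1+g$ |
| $D_l$ | 1 | $t_l$ | $\beta$ | $\beta+1+g$ |
| both | 2 | $1$ | $g$ | $2+2g$ |

For fixed $(a_j)$, neighbor $j$ contributes $\zeta_{a_j}(y_j-y_l)$ times $k$ of the factors in braces. Expand this product, writing $\zeta_0=1-\zeta$ in its constant term. The result consists of the term $1$, present only if $a_j=0$, and boundedly many terms
$$\chi_2(y_j)^{k''}\,2^{a_jk'}G\{2^{a_j}(y_j-y_l)\}, \tag{B.4}$$
each multiplied by a monomial in $y_l$ and the evaluation points. Here $0\le k'\le k$ and $k''\in\{1,2\}$, and $G$ comes from a fixed finite list of smooth functions supported in $(-6,6)^d$. To obtain this form, we insert $\chi_2(y_j)$ in terms supported in $|y_j-y_l|\le1$. When $a_j=0$, we also insert a cutoff equal to one on $[-5,5]^d$, which contains $y_j-y_l$.

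Neighbors contributing the term $1$ drop out. Consequently $T$ is a sum of at most $C\Lambda^K$ terms with bounded coefficients, and the list of terms does not depend on the size of the configuration. Each term is a product of:

1. for each substituted variable, a sum $\sum_iD_i\chi_1(y_i)y_i^\upsilon$ or $\sum_it_i\chi_1(y_i)y_i^\upsilon$, with a multi-index $\upsilon$ of bounded order;
2. a sum over distinct indices $l,j_1,\ldots,j_b$, where $b<K$, of $\mu_l\chi(y_l)$ times a monomial in $y_l$ times $b$ factors (B.4), whose scales satisfy $2^{a_1+\cdots+a_b}\le1/u$.

The sums of the first kind have norms at most $C\ell^{-\alpha}$ and $C\ell^{-\beta}$, respectively.

In the sum of the second kind, expand each $G$ in a Fourier series and fix the frequencies $\xi_1,\ldots,\xi_b$. The summand now factors over its indices. Inclusion–exclusion over coincidences of indices writes the sum as a bounded combination of products of single sums, one for each class of a partition of the indices.

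By Proposition B1(ii), the class containing $l$ has norm at most $C\ell^{-w}\prod_{j=1}^b(1+|\xi_j|)^w$. Every other class has norm at most $C\ell^{-g}\prod(1+|\xi_j|)^g$, with the product over its own members. Summing over frequencies with (B.3) bounds the norm of the second sum by
$$C\ell^{-w-gb}\prod_{j=1}^b2^{a_j(k+w+g)}\le C\ell^{-w-gb}u^{-(k+w+g)}.$$
Multiplying by the sums of the first kind proves (B.2) for each row of the table. ∎

### Combining patches and studies

*Proof of Theorem 2:* Take $\kappa'=\kappa$ in parts (a) and (b), and $\kappa'=\sigma$ in part (c). In each case $\kappa'$ is one of the exponents in Proposition B2. Define $r$ and $\nu_s=\nu_s(r)$ by (2) and (3) with this exponent.

In parts (a) and (c), put $\lambda=N^{-\eta/(2\sigma)}$ and $K=\lceil4\sigma/(d\eta)\rceil+1$. In part (b), put $\lambda=1$ and use the given $K$. With $\Lambda_N=\log(eN)$ and a small constant $c_3$, set
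$$\theta=c_3\lambda^\sigma r/\Lambda_N^K.$$
This has the size claimed in the theorem. We use binary outcomes and priors that are independent across studies. Let $\iota\in\{0,1\}$ index the two hypotheses, and let $\mathbb P_{\iota,s}$ be the resulting law of study $s$.

*Studies with $\nu_s=n_s$.* Take $f_s\equiv1/2$ and $\mathrm E[2Y-1\mid X,D]=\iota\theta D$. The Kullback–Leibler divergence between the two laws is at most $C\theta^2\nu_s$. For these studies, put $\widetilde{\mathbb P}_s=\mathbb P_{0,s}$.

*The remaining studies.* For such a study, of size $n$, put
$$\ell=\lambda n^{-1/d},\qquad u=(rn^{\sigma/d})^{1/\kappa'}<1.$$
Then $\nu_s=nu^d$ and $\ell^\sigma u^{\kappa'}=\lambda^\sigma r$. Also $\Lambda\le C\Lambda_N$, because $r\ge N^{-1/2}$. The factor $\ell^{-gK}$ in (B.2) is one in part (a), bounded in part (b), and absent in part (c). Thus $\theta\|T\|_*\le Cc_3$, and Proposition B1(iii) applies.

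For every patch $j$ meeting $[0,1]^d$, independently draw $(P_j,E_j,B_j)$ from that patch's measure $\pi_\iota$. Define
$$w(x,D)=\prod_j\{1+P_j(x)\}\{1+DE_j(x)\},\qquad W=\sum_{D=\pm1}\int_{[0,1]^d}w(x,D)\,dx,\qquad B=\sum_jB_j.$$
Give $(X,D)$ the density $w/W$, and set
$$\mathrm E[2Y-1\mid X,D]=B(X)+\iota\theta D.$$
Each point lies in at most $8^d$ patches, and the functions $P_j$ cancel from the propensity score. For small $c_0$ and $c_3$, and using $g\le\alpha$, every such law satisfies *A3* and *M1*. Its conditional effect is $\tau\equiv\iota\theta$. Potential outcomes with these conditional means, drawn independently of treatment given $X$, satisfy the causal conditions.

Reweight the prior on the triples in proportion to $W^n$. This cancels the normalizing factor in the likelihood. The density of $\mathbb P_{\iota,s}$ is therefore proportional to the polynomial
$$\Big\{\prod_jM_j(\pi_\iota)\Big\}\prod_i(1+\iota\theta t_iD_i), \tag{B.5}$$
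first reduced using $t_i^2=0$ and then evaluated at $t_i=2Y_i-1$. Here $M_j$ is computed from the patients in patch $j$.

Let $\mathcal G_s$ be the event that no patch contains more than $K$ patients. On this event, write $\bar c_i$ for the sum of patient $i$'s coefficients $c_i$ over all patches. Then $|\bar c_i|\le C$. Since the translates of $\chi$ sum to one, $\bar c_i=D_i$ unless patient $i$ is crowded. By (B.1), expression (B.5) for $\iota=0$ equals
$$\Big\{\prod_jM_j(\pi_1)\Big\}\prod_i(1+\theta t_i\bar c_i)\qquad\text{on }\mathcal G_s. \tag{B.6}$$

Define an auxiliary law $\widetilde{\mathbb P}_s$ as follows. Draw the triples, covariates and treatments as under hypothesis 1. Then draw the variables $2Y_i-1$ independently, with means $B(X_i)+\theta\bar c_i$ on $\mathcal G_s$ and $B(X_i)+\theta D_i$ otherwise.

By (B.6), $\widetilde{\mathbb P}_s$ and $\mathbb P_{0,s}$ have the same conditional law given $\mathcal G_s$. Their total variation distance is at most the larger of their two probabilities of $\mathcal G_s^c$. In part (b) this is zero. In the other parts, the covariates are independent with bounded density given the triples, so a union bound gives
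$$\mathrm{TV}(\widetilde{\mathbb P}_s,\mathbb P_{0,s})\le C\ell^{-d}(n\ell^d)^{K+1}=Cn\lambda^{dK}\le Cn/N^2. \tag{B.7}$$

Next we compare $\widetilde{\mathbb P}_s$ with $\mathbb P_{1,s}$. Revealing the triples can only increase their divergence. Given the triples, covariates and treatments, the outcome probabilities are bounded away from zero and one. They differ only for crowded patients, and then by at most $C\theta$. Hence
$$\mathrm{KL}(\widetilde{\mathbb P}_s,\mathbb P_{1,s})\le C\theta^2\,\mathrm E[\text{number of crowded patients}].$$

A product of $b$ independent uniform variables on $[0,1]$ is at most $v\le1$ with probability at most $v\{1+\log(1/v)\}^{b-1}$. Applying this to the $d$th powers of distances, a given patient is crowded with probability at most
$$\sum_{b=1}^{K-1}(Cn\ell^d)^b\operatorname{vol}\Big\{(z_1,\ldots,z_b):|z_j|\le1,\ \prod_j|z_j|\le2^Ku\Big\}\le Cu^d\Lambda_N^K,$$
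where we used $n\ell^d\le1$. Therefore
$$\mathrm{KL}(\widetilde{\mathbb P}_s,\mathbb P_{1,s})\le C\theta^2\nu_s\Lambda_N^K. \tag{B.8}$$

*The whole collection.* Sum (B.7) and (B.8) over studies and apply Pinsker's inequality. Since $\sum_s\nu_s=r^{-2}$,
$$\mathrm{TV}\Big(\bigotimes_s\mathbb P_{0,s},\bigotimes_s\mathbb P_{1,s}\Big)\le\frac CN+\big(C\theta^2r^{-2}\Lambda_N^K\big)^{1/2}\le\frac CN+Cc_3.$$
This is at most $1/2$ when $c_3$ is small and $N$ exceeds a constant. For smaller $N$, use the first construction in every study with $\theta=cN^{-1/2}$, and adjust the constants in the theorem.

Finally, the target effects under the two priors are $0$ and $\theta$. The two average absolute errors of any estimator sum to at least $\theta(1-\mathrm{TV})$, which gives $\mathcal R\ge\theta/4$. ∎

**Remark.** The construction uses only constant effects and binary outcomes. The lower bound therefore holds for every target population and every effect model that contains the small constants.

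## eAppendix C: Non-adherence in randomized trials

Consider trials that assign $Z$ by a fair coin and record the treatment received, $A\in\{0,1\}$. As in [1], let $Y^{z,a}$ be the outcome under assignment $z$ and receipt $a$. The target per-protocol effect is $\mathrm E[Y^{1,1}-Y^{0,0}\mid S=0]$.

Assume consistency, and that adherence is confounded only by baseline covariates:
$$\mathrm E[Y^{z,z}\mid X,S=s]=\mathrm E[Y\mid X,S=s,Z=A=z].$$
Let $f_s(x,z)$ now be the sub-probability density of $\{X=x,\ Z=A=z\}$. Define $e_s$ and $b_s$ among adherent patients, and let $\tau$ be the conditional per-protocol effect. The adherence probabilities are unknown.

**Proposition C1.** *If A3, A4, M1 and M2 hold for these functions, then Theorems 1 and 2 hold for the target per-protocol effect, with every trial counted as observational in (2).*

*Proof:* For the upper bound, treat non-adherent patients as belonging to no block or cell. Equation (1) holds among adherent patients, and eAppendix A does not use that $f_s$ integrates to one.

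For the lower bound, take the studies of eAppendix B, call their treatment $A$, and append an independent fair coin $Z$ with no effect on the outcome. The adherent sub-density is half the original density, so it satisfies *A3* because $L\ge8$. The per-protocol effect equals the original effect, and the coin leaves the total variation distance unchanged. ∎

**Remark.** This is a worst-case statement over adherence mechanisms, and the lower bound uses adherence probabilities near one half. If assignment is known to predict receipt strongly and to have no direct effect, it can serve as an instrument and better rates may be possible.
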